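# The Minimax Rate of Learning to Rank in a Rank-Differentiable Probability Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data a ranking method needs in a rank-differentiable probability space (RDPS). That assumption was introduced to make pairwise methods consistent with the weighted pairwise disagreement loss (WPDL), and was described as similar to the low-noise setting. We show that it also limits the harm that dependence among the labels of a query can do. Suppose we observe $n$ queries of $m$ objects each, and the optimal ranking function lies in a class of VC dimension $d$. For every such class, every number of rating levels and every weight function, the minimax excess WPDL is

$$\Theta\Big(\min\Big\{1,\ \frac dn+\sqrt{\frac d{nm}}\Big\}\Big),$$

with absolute constants. Neither independence within a query nor a margin condition is assumed. In the low-noise setting the rate is $\sqrt{d/n}$ for every $m$. We also show that the losses of RankNet and RankBoost can miss the gain from long lists entirely, even when they are well specified.

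## 1 Introduction

Training data for learning to rank have two sizes: the number $n$ of queries, and the number $m$ of objects rated per query. Different queries are reasonably modeled as independent. The ratings within a query are not, since they share an assessor and an interpretation of the query. It is therefore unclear what a longer list is worth.

Existing analyses treat this dependence in two ways. Query-level analyses [12, 17] count a list as one observation, and [17] shows that the resulting bounds need not deteriorate with $m$. Other analyses obtain a gain from more objects by assuming independence. The two-layer bound of [5] takes the labeled objects to be i.i.d. given the query, and keeps a term of order $n^{-1/2}$ however long the lists are. The fast rates of [6] use i.i.d. objects and a noise condition. Related work on tasks that share an optimal classifier [8] also uses independent examples. In classification, knowing only that the class contains the Bayes rule leaves the rate at $\sqrt{d/n}$ [15].

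A separate line of work concerns consistency. Duchi et al. [7] proved that pairwise surrogate losses can be inconsistent with WPDL even in a low-noise setting. Lan et al. [11] responded with RDPS, which requires that moving the better of two ratings to the better object never lowers the probability. They argued that the two assumptions are much alike, and did not consider finite samples.

We ask what a longer list is worth under RDPS. The assumption permits very strong dependence, since any mixture of rank-differentiable distributions with a common order is again rank-differentiable. The loss on one query therefore need not concentrate as $m$ grows. Nevertheless, the minimax rate is $d/n+\sqrt{d/(nm)}$. The first term is the noiseless rate for $n$ examples, and the second is the noisy rate for $nm$ independent examples. Once $m\ge n/d$, label noise costs only a constant factor.

The reason is a decomposition of the observed preferences. Under RDPS, each is the sum of a term that never points the wrong way and a fair random sign, and the signs on disjoint pairs can be taken independent. This gives the rate for empirical risk minimization up to a logarithm. To remove the logarithm we adapt the majority-of-three analysis of [1], developed for noiseless classification (see also [16]). We turn the vote into a ranking by QuickSort [2, 3], using a relaxed triangle inequality that also follows from RDPS.

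Section 2 sets up the problem and Section 3 proves the rate. Section 4 compares it with the low-noise setting and with pairwise surrogate methods. Section 5 concludes.

## 2 Preliminaries of Minimax Risk

A query is a list $\mathbf x=(x_1,\dots,x_m)\in\mathcal U^m$ of feature vectors, not necessarily distinct, with $m\ge2$. Its ratings are $\mathbf r\in\{0,\dots,K-1\}^m$, with $K\ge 2$. The sample consists of $n$ independent draws of $(\mathbf x,\mathbf r)$ from a distribution $P$. Put $N=\binom m2$ and $m_0=\lfloor m/2\rfloor$.

A *ranker* $\pi$ is a possibly randomized map from queries to orderings of $\{1,\dots,m\}$. Its WPDL and its risk are

$$l_0(\pi;\mathbf x,\mathbf r)=\frac1N\sum_{i,j:\,r_i>r_j}D(r_i,r_j)\,1_{\{\pi\text{ puts }j\text{ above }i\}},\qquad R_0(\pi)=E\,l_0(\pi;\mathbf x,\mathbf r).$$

The weight $D$ is symmetric and satisfies $0\le D\le D(0,K-1)=1$. After scaling, this covers all the weights of [11]. The excess risk is $\mathcal E(\pi)=R_0(\pi)-\inf_{\pi'}R_0(\pi')$. With $\Delta_{ij}=E[D(r_i,r_j)\operatorname{sgn}(r_i-r_j)\mid\mathbf x]$, we have

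$$R_0(\pi)-R_0(\pi')=E\,\frac1N\sum_{i\ne j}\Delta_{ij}\,1_{\{\pi'\text{ puts }i\text{ above }j,\ \pi\text{ puts }j\text{ above }i\}}.\tag{1}$$

A ranking function $f:\mathcal U\to\mathbb R$ sorts the objects by score. As in [7], ties favor the larger index. Thus for $i<j$, object $i$ is above $j$ exactly when $f(x_i)>f(x_j)$. The VC dimension $d$ of a class $\mathcal F$ is that of the sets $H_f=\{(u,v):f(u)>f(v)\}$, $f\in\mathcal F$. We assume $1\le d<\infty$ and the usual measurability conditions.

Let $\mathbf r^{ij}$ denote the dual ratings, in which $r_i$ and $r_j$ are exchanged.

**Definition 1.** *We write $P\in\mathrm{RD}(\mathcal F)$ if there is $f^*\in\mathcal F$ such that, for almost every $\mathbf x$ and whenever $f^*$ puts $i$ above $j$,*

$$P(\mathbf r|\mathbf x)\ge P(\mathbf r^{ij}|\mathbf x)\quad\text{for all }\mathbf r\text{ with }r_i>r_j.\tag{2}$$

This is the RDPS of [11], with the optimal order realized in $\mathcal F$ and with objects tied in the optimal ratings taken to be exchangeable. The definition in [11] leaves tied objects essentially unconstrained, and Section 4.1 shows that some condition on them is necessary. In statistics, (2) is known as being decreasing in transposition [10].

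**Definition 2.** *The minimax risk of a family $\mathcal P$ is $\mathfrak M(\mathcal P)=\inf_{\hat\pi}\sup_{P\in\mathcal P}E\,\mathcal E(\hat\pi)$, where the infimum is over all methods that map a sample to a ranker.*

We use two standard facts [4, Section 3]. For a class $\mathcal S$ of VC dimension $d$, points $z_1,\dots,z_L$ and independent fair signs $\varepsilon_l$:

* **(F1)** $\mathcal S$ has at most $(e(1+L/d))^d$ traces on the points.
* **(F2)** $E\sup_{S\in\mathcal S}\sum_l\varepsilon_l1_{\{z_l\in S\}}\le C_0\sqrt{dL}$, where $C_0$ is an absolute constant.

## 3 Main Results

We first derive two properties of RDPS and then determine the minimax rate.

### 3.1 Two Properties of a Rank-Differentiable Probability Space

Let $P\in\mathrm{RD}(\mathcal F)$, and write $i\succ j$ if $f^*$ puts $i$ above $j$. For a pair $e=\{i,j\}$ with $i\succ j$, define the *observed preference* and the *margin* by

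$$A_e=\operatorname{sgn}(r_i-r_j),\qquad\delta_e=\delta_{ij}=E[A_e|\mathbf x].$$

A ranker *inverts* $e$ if it puts $j$ above $i$.

**Theorem 1.** *The function $f^*$ is optimal among all rankers, and for every $D$ and $\pi$,*

$$\mathcal E(\pi)\le E\,\frac1N\sum_e\delta_e1_{\{\pi\text{ inverts }e\}}.\tag{3}$$

*Moreover, whenever $i\succ j\succ k$,*

$$\max\{\delta_{ij},\delta_{jk}\}\le\delta_{ik}\le2\delta_{ij}+\delta_{jk}.\tag{4}$$

*Proof.* Fix $\mathbf x$ and omit it from the notation. Pairing ratings with their duals gives, for $i\succ j$,

$$\Delta_{ij}=\sum_{\mathbf r:\,r_i>r_j}D(r_i,r_j)\,[P(\mathbf r)-P(\mathbf r^{ij})].$$

The same formula with $D\equiv1$ gives $\delta_{ij}$. Every bracket is nonnegative, so $0\le\Delta_{ij}\le\delta_{ij}$. Optimality and (3) follow from (1).

Pairing with respect to $(j,k)$ gives

$$\delta_{ik}-\delta_{ij}=\sum_{\mathbf r:\,r_j>r_k}[\operatorname{sgn}(r_i-r_k)-\operatorname{sgn}(r_i-r_j)]\,[P(\mathbf r)-P(\mathbf r^{jk})]\ge0.$$

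Pairing with respect to $(i,j)$ gives $\delta_{ik}\ge\delta_{jk}$ in the same way.

For a permutation $g$ of the objects, let $\|g\|$ be the total variation distance between $P$ and its image under $g$. This distance is unchanged when both arguments are permuted, so $\|gg'\|\le\|g\|+\|g'\|$. By (2), the transposition $(i\,j)$ has $\|(i\,j)\|=\delta_{ij}$. The identity $(i\,k)=(i\,j)(j\,k)(i\,j)$ gives the last inequality. $\square$

The second property is the key to the paper. Fix a partition of the $N$ pairs into matchings of size $m_0$, as in a round-robin schedule.

**Theorem 2.** *On an extension of the probability space, one can write*

$$A_e=Y_e+\varepsilon_e|A_e|\quad\text{for all pairs }e,$$

*where $0\le Y_e\le2$ and $E[Y_e|\mathbf x]=\delta_e$. For each matching $M$ of the partition, the variables $(\varepsilon_e)_{e\in M}$ are independent fair signs given $\mathbf x$ and $(|A_e|)_{e\in M}$.*

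*Proof.* We treat each matching $M$ separately. Condition on $\mathbf x$, on the unordered pair of ratings of each $e\in M$, and on the rating of the unmatched object if there is one. This fixes $|A_e|$ for all $e\in M$. Pairs with $A_e=0$ receive fresh fair signs.

Let $e_1,\dots,e_L$ be the other pairs of $M$, and put $s_l=A_{e_l}$. The vector $s\in\{\pm1\}^L$ determines $\mathbf r$. By (2), its conditional probability does not decrease when a coordinate changes from $-1$ to $1$. Summing over the later coordinates, we obtain

$$\eta_l:=\Pr(s_l=1\mid s_1,\dots,s_{l-1})\ge\tfrac12.$$

We now apply the usual sequential coupling with a product measure (see, e.g., [14]). Let $V_1,\dots,V_L$ be fresh uniform variables on $[0,1]$. Set $\varepsilon_{e_l}=1$ if $s_l=1$ and $V_l\le1/(2\eta_l)$, and set $\varepsilon_{e_l}=-1$ otherwise.

Given all earlier $s$ and $V$, this sign equals $1$ with probability exactly $1/2$. The signs are therefore independent and fair. Also $\varepsilon_{e_l}\le s_l$, so $Y_e=A_e-\varepsilon_e|A_e|$ lies in $[0,2]$. Finally, $\varepsilon_e|A_e|$ has mean zero given $\mathbf x$, which gives $E[Y_e|\mathbf x]=\delta_e$. $\square$

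The variables $Y_e$ may depend strongly on each other and on the signs. We will use only their range and their means.

### 3.2 The Minimax Rate

For $e=\{i,j\}$ with $i<j$, put $z_e=(x_i,x_j)$. Let $S_f$ be the symmetric difference of $H_f$ and $H_{f^*}$. These sets have VC dimension $d$, and $f$ inverts $e$ exactly when $z_e\in S_f$. Define a measure on $\mathcal U^2$, of mass at most one, by

$$\nu(S)=E\,\frac1N\sum_e\delta_e1_{\{z_e\in S\}}.$$

By (3), $\mathcal E(f)\le\nu(S_f)$.

Let $\hat f$ minimize over $\mathcal F$ the empirical WPDL *with $D\equiv1$*, with a fixed rule for choosing among minimizers. Put $w_n=C_0\sqrt{3d/(nm)}$. To prove the main result, Theorem 5, we first bound the error of $\hat f$ on an arbitrary region.

**Theorem 3.** *For every fixed measurable $T\subseteq\mathcal U^2$,*

$$E\,\nu(S_{\hat f}\cap T)\le2w_n+\frac{9d}n\Big(1+\ln\Big(1+\frac{n\nu(T)}d\Big)\Big).$$

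*Proof.* (1) Apply Theorem 2 independently to each training query $q$, and define

$$\hat Y(S)=\frac1{nN}\sum_{q,e}Y_{qe}1_{\{z_{qe}\in S\}},\qquad W=\sup_{f\in\mathcal F}\frac{-1}{nN}\sum_{q,e}\varepsilon_{qe}|A_{qe}|1_{\{z_{qe}\in S_f\}}.$$

As in Hoeffding's treatment of U-statistics [9], we split the sum in $W$ over the $N/m_0$ matchings and take a separate supremum for each. For one matching, condition on the queries and on its values $|A_{qe}|$. What remains is a sum of at most $nm_0$ independent fair signs at fixed points. By (F2) and $m_0\ge m/3$,

$$EW\le\frac N{m_0}\cdot\frac{C_0\sqrt{dnm_0}}{nN}\le w_n.$$

The empirical loss of $\hat f$ is at most that of $f^*$, so $\sum_{q,e}A_{qe}1_{\{z_{qe}\in S_{\hat f}\}}\le0$. Hence $\hat Y(S_{\hat f})\le W$. Since $\hat Y$ is a nonnegative measure, also $\hat Y(S_{\hat f}\cap T)\le W$. With $\mathcal S=\{S_f\cap T:f\in\mathcal F\}$, we get

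$$E\,\nu(S_{\hat f}\cap T)\le2w_n+E\sup_{S\in\mathcal S}[\nu(S)-2\hat Y(S)].\tag{5}$$

(2) For each query, independently draw a point $\zeta_q$ by selecting $z_{qe}$ with probability $Y_{qe}/(2N)$ for each $e$. With the remaining probability, select a dummy point outside $\mathcal U^2$. The $\zeta_q$ are i.i.d., and their law $Q$ equals $\nu/2$ on $\mathcal U^2$. Their empirical measure $Q_n$ has conditional mean $\hat Y/2$ there. By Jensen's inequality, the last term of (5) is at most $2E\sup_{\mathcal S}(Q-2Q_n)$.

We bound this by offset symmetrization [13]. If $Q_n'$ is an independent copy of $Q_n$, then

$$Q'_n-2Q_n=\tfrac32(Q_n'-Q_n)-\tfrac12(Q'_n+Q_n).$$

Exchange the $q$th points of the two samples according to fair signs $\sigma_q$, and take a separate supremum for each sample. This gives

$$E\sup_{\mathcal S}(Q-2Q_n)\le\frac1nE\sup_{S\in\mathcal S}\sum_q(3\sigma_q-1)1_{\{\zeta_q\in S\}}.$$

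At $\lambda=2/9$ we have $Ee^{\lambda(3\sigma_q-1)}\le e^{9\lambda^2/2-\lambda}=1$. Given the points, the expected supremum is therefore at most $9/2$ times the logarithm of the number of traces of $\mathcal S$. By (F1), this is at most $\frac92d(1+\ln(1+L/d))$, where $L$ counts the points in $T$. Since $EL\le n\nu(T)$, concavity of the logarithm completes the proof. $\square$

Taking $T=\mathcal U^2$ shows that $\hat f$ attains the claimed rate up to a logarithm in the term $d/n$. The following method removes the logarithm.

**Vote-and-sort.** Compute $\hat f$ on each of three disjoint sets of $\lfloor n/3\rfloor$ queries. On a new query, orient every pair by the majority of the three functions. Run QuickSort with uniformly random pivots on the resulting tournament.

The analysis of the last step follows [2, 3], with (4) in place of the triangle inequality assumed in [3].

**Theorem 4.** *Fix $\mathbf x$. For a tournament or an ordering $\tau$, let $c(\tau)$ be the total margin of the pairs it inverts. The output $\pi$ of QuickSort on $\tau$ satisfies $Ec(\pi)\le2c(\tau)$.*

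*Proof.* Call a pair wrong if $\tau$ inverts it, and right otherwise. Suppose a triple $i\succ j\succ k$ is cyclic in $\tau$. Its wrong pairs are either $\{i,k\}$ alone or the other two pairs. In both cases, (4) shows that the total margin of its right pairs is at most twice that of its wrong pairs.

The output disagrees with $\tau$ on a pair $e$ exactly when some pivot, chosen while both members of $e$ are in its recursive call, forms a cyclic triple with $e$. For a cyclic triple $t$, each member has the same probability $\omega_t$ of being chosen as pivot while all three are together. The probability of disagreement on $e$ is thus $\kappa_e=\sum_{t\supset e}\omega_t$, summed over cyclic triples. Weighting the inequality for each triple by $\omega_t$ gives $\sum_{\rm right}\delta_e\kappa_e\le2\sum_{\rm wrong}\delta_e\kappa_e$. Hence

$$Ec(\pi)=\sum_{\rm wrong}\delta_e(1-\kappa_e)+\sum_{\rm right}\delta_e\kappa_e\le\sum_{\rm wrong}\delta_e(1+\kappa_e)\le2c(\tau).\qquad\square$$

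**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $n,m,K,D$ and every class $\mathcal F$ of VC dimension $d$,*

$$c\min\Big\{1,\frac dn+\sqrt{\frac d{nm}}\Big\}\le\mathfrak M(\mathrm{RD}(\mathcal F))\le C\min\Big\{1,\frac dn+\sqrt{\frac d{nm}}\Big\}.$$

*For $n\ge3$, vote-and-sort attains the upper bound for all weights $D$ simultaneously.*

*Proof.* (1) *Upper bound.* The excess risk never exceeds one, so we may assume $n\ge3$. Put $n'=\lfloor n/3\rfloor$, and let $p(z)=\Pr(z\in S_{\hat f})$ for a sample of $n'$ queries. The majority is wrong at $z$ with probability at most $3p(z)^2$. By (3) and Theorem 4,

$$E\,\mathcal E(\hat\pi)\le6\int p^2\,d\nu.$$

Following [1], we use the level sets $T_t=\{p>t\}$ for $0<t<1$. Put

$$I(t)=\int_{T_t}p\,d\nu=E\,\nu(S_{\hat f}\cap T_t).$$

Then $t\nu(T_t)\le I(t)$ and $\int p^2d\nu=\int_0^1I(t)\,dt$. For $0<\theta\le1$ and $y\ge0$ we have $\ln(1+y)\le\theta y+\ln(1/\theta)$. Applying this in Theorem 3 with $\theta=t/18$ gives

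$$I(t)\le2w_{n'}+\frac{9d}{n'}\Big(1+\ln\frac{18}t\Big)+\frac{I(t)}2.$$

Rearrange and integrate over $t$, using $2+\ln18<5$. We obtain

$$E\,\mathcal E(\hat\pi)\le24w_{n'}+540\,d/n'.$$

(2) *Lower bound.* We use Assouad's method. Let $B(u,v)$ be the query whose first $m_0$ objects equal $u$ and whose other objects equal $v$. At least $N/2$ pairs cross between its two blocks. Call the rating $K-1$ *high* and the rating $0$ *low*.

Choose shattered pairs $(u_t,v_t)$, $t=1,\dots,d$, and draw the query uniformly from the $B(u_t,v_t)$. For $\sigma\in\{\pm1\}^d$ and $\alpha,\beta\in(0,1]$, define $P_\sigma$ on query $t$ as follows.

* With probability $1-\alpha$, all ratings are low.
* Otherwise the objects are rated high or low independently. The probability of a high rating is $(1+\sigma_t\beta)/2$ in the first block and $(1-\sigma_t\beta)/2$ in the second.

Objects in one block are exchangeable, and (2) holds for crossing pairs in the direction given by $\sigma_t$. By shattering, some $f^*\in\mathcal F$ realizes all these directions. Thus $P_\sigma\in\mathrm{RD}(\mathcal F)$. Crossing pairs have $|\Delta_{ij}|=\alpha\beta$, and other pairs have $\Delta_{ij}=0$.

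Suppose that changing one coordinate of $\sigma$ changes the law of the sample by at most $1/2$ in total variation. The order assigned to a crossing pair of query $t$ is a test of $\sigma_t$. For uniformly random $\sigma$, this test errs with probability at least $1/4$. By (1), every method then has average excess risk at least $\alpha\beta/8$.

Two choices of the parameters meet this condition.

* Take $\beta=1$ and $\alpha=\min\{1,d/(2n)\}$. Under the natural coupling, the two samples agree unless query $t$ is drawn and receives ratings that are not all low. This has probability at most $n\alpha/d\le1/2$.
* Take $\alpha=1$ and $\beta=\min\{1/2,\sqrt{d/(8nm)}\}$. The Kullback–Leibler divergence between the samples is $\frac{nm}d\beta\ln\frac{1+\beta}{1-\beta}\le4nm\beta^2/d\le1/2$. Pinsker's inequality gives the condition.

The larger of the two resulting bounds proves the claim. $\square$

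Consequently, a small excess risk $\epsilon$ takes $\Theta(d/\epsilon+d/(m\epsilon^2))$ queries. Up to constants, rating more objects per query is as useful as collecting more queries until $m$ reaches $1/\epsilon$. Beyond that point it brings no further gain in the worst case.

## 4 Discussions

We now ask whether the low-noise setting gives the same rate, and whether pairwise surrogate methods attain it.

### 4.1 Relationship with the Low-Noise Setting

The low-noise setting of [7] requires $\Delta_{ik}\ge\Delta_{ij}+\Delta_{jk}$ whenever $\Delta_{ij},\Delta_{jk}>0$. Let $\mathrm{LN}(\mathcal F)$ consist of the distributions that satisfy this for almost every query and have an optimal ranker in $\mathcal F$.

**Theorem 6.** *For all $n,m,K,D$ and $\mathcal F$, we have $\mathfrak M(\mathrm{LN}(\mathcal F))=\Theta(\min\{1,\sqrt{d/n}\})$, with absolute constants.*

*Proof.* For the upper bound, minimize the empirical WPDL with weight $D$. Up to a term that does not involve $f$, the loss is the average over $i<j$ of

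$$-D(r_i,r_j)\operatorname{sgn}(r_i-r_j)1_{\{(x_i,x_j)\in H_f\}}.$$

For each fixed $(i,j)$, symmetrization, the contraction principle and (F2) bound the expected uniform deviation by $O(\sqrt{d/n})$. Averaging over the pairs gives the claim.

For the lower bound, use the queries from the proof of Theorem 5. On query $t$, with probability $(1+\sigma_t\beta)/2$, rate the whole first block high and the whole second block low. Otherwise do the reverse. Then

$$\Delta_{ij}=\Pr(r_i\text{ high}\mid\mathbf x)-\Pr(r_j\text{ high}\mid\mathbf x),$$

so the low-noise condition holds with equality. An optimal ranker lies in $\mathcal F$ by shattering.

Take $\beta=\min\{1/2,\sqrt{d/(8n)}\}$. Changing one coordinate of $\sigma$ now gives a divergence of at most $4n\beta^2/d\le1/2$. The same testing argument yields excess risk at least $\beta/8$. $\square$

The distributions in this proof have exactly the same values $\Delta_{ij}$ as the rank-differentiable ones with $\alpha=1$ and the same $\beta$. Hence no condition on expected pairwise preferences alone, such as stochastic transitivity, can account for Theorem 5. The gain comes from imposing (2) with the other ratings held fixed.

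The example also explains our convention on ties. For $m\ge3$, none of its pairs is rank-differentiable in either direction. If tied objects were unconstrained, it would count as an RDPS in which all objects are tied.

### 4.2 Relationship with Pairwise Ranking Methods

The weighted pairwise surrogate loss of [11] replaces the indicator in WPDL by $\phi(f(x_i)-f(x_j))$. We consider its most favorable case, in which one function in $\mathcal F$ minimizes the conditional surrogate risk of every query. The following theorem covers the logistic loss of RankNet and the exponential loss of RankBoost.

**Theorem 7.** *Let $\phi\ge0$ be twice continuously differentiable with $\phi'<0<\phi''$. Let $\mathcal F$ consist of all functions on $\{u_1,u_2,u_3\}$. There are $c_\phi>0$ and $n_\phi$ such that, for all $n\ge n_\phi$ and all $m\ge2$, some $P\in\mathrm{RD}(\mathcal F)$ has the following properties.*

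1. *For every query, $f^*$ minimizes the conditional surrogate risk over all score vectors.*
2. *Any method that returns an empirical surrogate minimizer, whenever one exists, has expected excess risk at least $c_\phi/\sqrt n$.*

*Proof.* (1) Put $g=-\phi'$ and $\rho(t)=g(-t)/g(t)$. Since $\phi\ge0$, we have $g(t)\to0$ as $t\to\infty$. Thus $\rho$ maps $\mathbb R$ onto $(0,\infty)$, with $\rho(0)=1$ and a continuous positive derivative. For $a,a'>0$, the function $a\phi(t)+a'\phi(-t)$ is minimized where $\rho(t)=a/a'$.

Set $f^*(u_i)=\theta_i$, where $\theta_3=0$, $\theta_2=\rho^{-1}(5)$ and $\theta_1=\theta_2+n^{-1/2}$. Draw the query uniformly from the three lists $B(u_i,u_j)$ with $i<j$. With probability

$$p_{ij}=\frac{\rho(\theta_i-\theta_j)-1}{\rho(\theta_i-\theta_j)+3}$$

the query is *clean*: its first block is high and its second block is low. Otherwise its objects are rated high or low by independent fair coins. Condition (2) holds, and

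$$p_{23}=\tfrac12,\qquad \tfrac12\le p_{13}=\tfrac12+O(n^{-1/2}),\qquad p_{12}=\Theta(n^{-1/2}).$$

By convexity and exchangeability, averaging the scores within each block does not increase the conditional surrogate risk. On a crossing pair, the odds that the first block wins are $(1+3p_{ij})/(1-p_{ij})=\rho(\theta_i-\theta_j)$. This proves the first property.

(2) For each training query, record the fraction of its crossing pairs in which a copy of $u_i$ is rated above a copy of $u_j$. Let $\hat a_{ij}$ be the average of these fractions over all $n$ queries. Up to a positive factor and an additive constant, the empirical surrogate risk is

$$L(f)=\sum_{i\ne j}\hat a_{ij}\phi(f_i-f_j),\qquad f_i=f(u_i).$$

All estimates below are uniform in $m$, because the fractions lie in $[0,1]$ and their means do not depend on $m$. In probability,

$$\hat a_{13},\hat a_{23}\to\tfrac5{24},\qquad\hat a_{31},\hat a_{32}\to\tfrac1{24},\qquad\hat a_{12},\hat a_{21}\to\tfrac1{12}.$$

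With probability tending to one, all six are positive, and then $L$ has a minimizer.

Among vectors $(t,t,0)$, the minimum of $L$ is at $f^0=(\hat t,\hat t,0)$, where $\rho(\hat t)=(\hat a_{13}+\hat a_{23})/(\hat a_{31}+\hat a_{32})$. Hence $\hat t\to\theta_2$ in probability. By optimality of $\hat t$ and translation invariance, $\nabla L(f^0)=\gamma(1,-1,0)$. Differentiation gives

$$2\gamma=X_1g(\hat t)+X_2g(-\hat t)-2X_3g(0),$$

where $X_1=\hat a_{23}-\hat a_{13}$, $X_2=\hat a_{31}-\hat a_{32}$ and $X_3=\hat a_{12}-\hat a_{21}$. Each $X_l$ has mean $O(n^{-1/2})$ and variance at most $1/n$. Therefore

$$\frac{2\gamma}{g(\hat t)}=G+o_P(n^{-1/2}),\qquad G=X_1+5X_2-\frac{2g(0)}{g(\theta_2)}X_3.$$

The variable $G$ is an average of $n$ bounded i.i.d. terms with mean $O(n^{-1/2})$. A term equals $1$ on a clean $B(u_2,u_3)$ and $-1$ on a clean $B(u_1,u_3)$. Each event has probability at least $1/6$, so the variance of a term is at least $1/3$. By the Berry–Esseen theorem, $\Pr(G>n^{-1/2})$ is bounded away from zero for large $n$. The same then holds for $\Pr(\gamma>0)$.

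If $\gamma>0$, convexity shows that every $f$ with $f_1\ge f_2$ satisfies

$$L(f)\ge L(f^0)+\gamma(f_1-f_2)\ge L(f^0)>\min L.$$

Every minimizer then inverts all crossing pairs of $B(u_1,u_2)$. By (1), its excess risk is at least $p_{12}/6=\Theta(n^{-1/2})$. $\square$

For this class and $m\ge n$, the minimax risk is $\Theta(1/n)$, while the surrogate minimizers have worst-case risk $\Omega(1/\sqrt n)$. They fit the strength of a preference as well as its direction. The strength varies from query to query, and longer lists do not average this variation out.

## 5 Conclusions

We have determined the minimax excess WPDL in a rank-differentiable probability space, up to absolute constants and for every VC class. The rate $d/n+\sqrt{d/(nm)}$ shows that label noise averages out over all $nm$ ratings, however dependent they are within a query. The low-noise setting gives no such gain, and the usual smooth pairwise losses can fail to realize it. Our method minimizes the empirical true loss, which may be computationally hard. For which classes a polynomial-time method attains the same rate remains open.
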